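# THE INEXACT PROXIMAL POINT ALGORITHM BEYOND NONPOSITIVE CURVATURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal point algorithm, with summable errors and parameters satisfying $\sum\lambda_n^2=+\infty$, for a maximal monotone vector field with closed convex domain on a finite dimensional complete Riemannian manifold of arbitrary curvature. If the iterates are bounded and the steps stay away from the cut locus, then either the iterates converge to a singularity, or the polygon through them accumulates on a nonconstant geodesic which is an orbit of the field. On a simply connected manifold without conjugate points, the iterates therefore converge to a singularity exactly when they are bounded. They are automatically bounded there if a singularity exists and the manifold either has no focal points or has nonpositive curvature outside a compact set. This extends the theorem of Ahmadi and Khatibzadeh for Hadamard manifolds. We also construct a simply connected surface without conjugate points on which an exact proximal sequence is unbounded although singularities exist.

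*2020 Mathematics Subject Classification*: 47H05, 49J40, 53C22.

*Key words and phrases*: Proximal point algorithm, Monotone vector field, Geodesic orbit, Conjugate points, Focal points.

## 1. Introduction

Let $A$ be a maximal monotone operator on a real Hilbert space, with $A^{-1}(0)\neq\varnothing$. The proximal point algorithm of Martinet [16] and Rockafellar [18] computes
$$y_n=(I+\lambda_nA)^{-1}(y_{n-1}+e_n),$$
where $\lambda_n>0$ and $e_n$ is an error. For summable errors, Rockafellar obtained weak convergence to a zero of $A$ when $\inf\lambda_n>0$. Brézis and Lions [4] showed that it suffices to assume

$$\sum_{n=1}^\infty\lambda_n^2=+\infty,\qquad \sum_{n=1}^\infty\|e_n\|<+\infty. \tag{1}$$

A stochastic version of their theorem, with rates, is given in [6].

Ferreira and Oliveira [10] carried the algorithm to Hadamard manifolds for convex functions, and Li, López and Martín-Márquez [14] did so for monotone vector fields. Ahmadi and Khatibzadeh [1, Theorem 2.4] proved that, on a Hadamard manifold, (1) implies convergence to a singularity whenever one exists. Other error criteria on these manifolds appear in [20, 21]. Chaipunya and Kohsaka [5] recently extended the exact Brézis–Lions theorem to Hadamard spaces.

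Less is known when positive curvature is present. Li and Yao [15] treated monotone variational inequalities under an upper curvature bound. Espínola and Nicolae [9] and Kimura and Kohsaka [13] treated convex functions on CAT($\kappa$) spaces by modified resolvents. Martínez-Rubio, Roux and Pokutta [17] obtained rates for convex and convex-concave problems in a ball about a solution. To our knowledge, the existing theorems for monotone fields all work in a region where the distance from a solution is convex, so that the exact iterates are Fejér monotone. This property fails already in an open hemisphere (Remark 3.4), and we shall do without it.

We fix some notation; the Riemannian facts we use can be found in [19]. Throughout, $M$ is a smooth, connected, complete Riemannian manifold of finite dimension. Put
$$\mathcal U=\{(x,y)\in M\times M:\ y\text{ is not in the cut locus of }x\}.$$
This is an open symmetric neighbourhood of the diagonal. On $\mathcal U$ the maps $(x,y)\mapsto\exp_x^{-1}y$ and $E(x,y)=\frac12d^2(x,y)$ are smooth, and $\nabla_xE=-\exp_x^{-1}y$. A pair $(x,y)\in\mathcal U$ is joined by a unique minimal geodesic $[x,y]$, and any two points of $[x,y]$ again form a pair in $\mathcal U$. We call $D\subseteq M$ *convex* if $[x,y]\subseteq D$ whenever $x,y\in D$ and $(x,y)\in\mathcal U$.

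One has $\mathcal U=M\times M$ exactly when $M$ is simply connected and has no conjugate points. The manifold has *no focal points* if $\langle Y,Y'\rangle(t)>0$ for all $t>0$ and all nonzero Jacobi fields $Y$ with $Y(0)=0$. Nonpositive curvature excludes focal points, and the absence of focal points excludes conjugate points. Neither implication can be reversed [12].

Let $\mathcal X(M)$ be the class of multivalued vector fields $A$ whose domain $\mathcal D(A)=\{x:A(x)\ne\varnothing\}$ is closed and convex. On a Hadamard manifold the following definition is that of [1, 14].

**Definition 1.1.** A field $A\in\mathcal X(M)$ is *monotone* if

$$\langle u,\exp_x^{-1}w\rangle+\langle \xi,\exp_w^{-1}x\rangle\le0 \tag{2}$$

whenever $(x,w)\in\mathcal U$, $u\in A(x)$ and $\xi\in A(w)$. It is *maximal monotone* if, in addition, for each $x\in\mathcal D(A)$ the set $A(x)$ contains every $u\in T_xM$ that satisfies (2) for all such $(w,\xi)$.

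**Definition 1.2.** An *orbit* of $A$ is a Lipschitz curve $p:[0,\infty)\to\mathcal D(A)$ with $-\dot p(t)\in A(p(t))$ for almost every $t$. A *geodesic orbit* is an orbit which is also a nonconstant geodesic.

We consider sequences $\{y_n\}_{n\ge0}$ in $\mathcal D(A)$ such that $(y_{n-1},y_n)\in\mathcal U$ and

$$\exp_{y_n}^{-1}y_{n-1}=\lambda_nu_n+e_n,\qquad u_n\in A(y_n),\qquad n=1,2,\dots \tag{3}$$

Up to a shift of the index, this is algorithm (9) of [1]. We call $\{y_n\}$ *confined* if all the pairs $(y_{n-1},y_n)$ lie in one compact subset of $\mathcal U$. A bounded sequence is confined if $d(y_{n-1},y_n)\le\theta\operatorname{inj}(y_n)$ for some fixed $\theta<1$, where $\operatorname{inj}$ is the injectivity radius. When $\mathcal D(A)\times\mathcal D(A)\subseteq\mathcal U$, confined just means bounded.

Our purpose is to determine what remains of [1, Theorem 2.4] when the curvature assumption is removed. Under (1), we prove that bounded geodesic orbits are the only obstruction to the convergence of confined sequences (Theorem 2.5 and Corollary 2.6). The obstruction is absent whenever $\exp^{-1}$ is defined for all pairs of points of the domain. This gives the conclusion of [1], with no boundedness assumption, on two classes of manifolds strictly larger than the Hadamard class (Theorem 2.8). Section 3 contains applications. Section 4 shows that boundedness cannot be dispensed with on all simply connected manifolds without conjugate points.

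The main tool is Lemma 2.4. It compares a proximal step with a nearby moving orbit instead of a fixed singularity, and the curvature enters only through the square of the distance to that orbit. The comparison of implicit schemes with solutions of an evolution equation goes back to Crandall and Liggett [7] and Bénilan [2].

## 2. Convergence Results on Complete Manifolds

In this section $A\in\mathcal X(M)$ is maximal monotone and $D=\mathcal D(A)$. For $x\in D$ we write
$$|A|(x)=\inf\{\|u\|:u\in A(x)\}.$$
The first three lemmas adapt classical facts to our setting.

**Lemma 2.1.** (i) *The graph of $A$ is closed. Consequently the infimum $|A|(x)$ is attained, and $|A|$ is lower semicontinuous on $D$.*

(ii) *Let $x\in D$ and $u\in T_xM$. If (2) holds for all $w\in D$ near $x$ and all $\xi\in A(w)$, then $u\in A(x)$.*

*Proof.* Since $\mathcal U$ is open and $D$ is closed, (2) passes to limits, and maximality gives (i).

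For (ii), let $(x,w)\in\mathcal U$, $w\ne x$ and $\xi\in A(w)$. Let $\gamma:[0,l]\to D$ be the unit speed segment from $x$ to $w$. For small $s>0$ choose $\xi'\in A(\gamma(s))$. The hypothesis and monotonicity give
$$\langle u,\dot\gamma(0)\rangle\le\langle\xi',\dot\gamma(s)\rangle\le\langle\xi,\dot\gamma(l)\rangle .$$
This is (2), so $u\in A(x)$ by maximality. ∎

The next proof uses a partition of unity in the manner of the Debrunner–Flor lemma [8].

**Lemma 2.2.** *Let $x\in D$, $\lambda>0$ and $R>\lambda|A|(x)$. Suppose that any two points of $C'=D\cap\bar B(x,2R)$ form a pair in $\mathcal U$. Then there is $y\in D$ with*
$$d(x,y)\le\lambda|A|(x),\qquad \exp_y^{-1}x\in\lambda A(y).$$

*Proof.* Put $C=D\cap\bar B(x,R)$, and let $\pi:C'\to C$ be the retraction along the segments issuing from $x$. Segments between points of $C$ lie in $C'$. The continuous map
$$(y,y',t)\mapsto\pi\big(\exp_y(t\exp_y^{-1}y')\big)$$
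joins $y$ to $y'$ in $C$ and is constant in $t$ when $y=y'$. Thus the finite dimensional compact set $C$ is contractible and locally contractible. By Borsuk's theorem [3, Chapter V, §10], such a set is an absolute retract, so every continuous self-map of $C$ has a fixed point.

Suppose that the conclusion fails, and put $F(y)=\lambda^{-1}\exp_y^{-1}x$. We claim that for every $y\in C$ there are $w\in C$ and $\xi\in A(w)$ with

$$\langle F(y),\exp_y^{-1}w\rangle+\langle\xi,\exp_w^{-1}y\rangle>0. \tag{4}$$

If $d(x,y)\le\lambda|A|(x)$, this follows from Lemma 2.1(ii). Otherwise take $(w,\xi)=(w_0,\xi_0)$, where $w_0=x$ and $\xi_0$ is an element of $A(x)$ of least norm.

Fix $R_1$ with $\lambda|A|(x)<R_1<R$. By compactness there are pairs $(w_i,\xi_i)$, $0\le i\le k$, and a continuous partition of unity $\{\beta_i\}$ on $C$ such that (4) holds for $(w_i,\xi_i)$ wherever $\beta_i>0$, and $\beta_0=1$ outside $B(x,R_1)$. Put
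$$h(y)=\sum_{i=0}^k\beta_i(y)\exp_y^{-1}w_i.$$
For any $u\in A(y)$, (2) and (4) give $\langle F(y)-u,h(y)\rangle>0$. Hence $\min_C\|h\|>0$.

For small $s>0$ define $G_s(y)=q_{k+1}$, where
$$q_0=y,\qquad q_{i+1}=\exp_{q_i}\big(s\beta_i(y)\exp_{q_i}^{-1}w_i\big).$$
All the $q_i$ lie in $D$, and $\exp_y^{-1}G_s(y)=sh(y)+O(s^2)$ uniformly on $C$. Points outside $B(x,R_1)$ are moved towards $x$. So, for small $s$, $G_s$ is a continuous self-map of $C$ with no fixed point, a contradiction. ∎

For each compact set $S\subseteq M$ there is $R(S)>0$ such that the hypothesis on $C'$ holds with $R=R(S)$ for all $x\in S\cap D$. If $D\times D\subseteq\mathcal U$, it holds for every $R$. In that case the exact algorithm can be run from every $y_0\in D$ with any positive parameters.

**Lemma 2.3.** *From every $x\in D$ there starts an orbit with Lipschitz constant at most $|A|(x)$.*

*Proof.* Put $b=|A|(x)$ and fix $T>0$. For small $\lambda$, Lemma 2.2 can be applied repeatedly in $\bar B(x,b(T+1))$. It gives $x_0=x,x_1,\dots,x_{\lceil T/\lambda\rceil}$ with
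$$\xi_j:=\lambda^{-1}\exp_{x_j}^{-1}x_{j-1}\in A(x_j),\qquad\|\xi_j\|\le b.$$
The geodesic polygon that passes through $x_j$ at time $j\lambda$ is $b$-Lipschitz and lies in $D$. By the Arzelà–Ascoli theorem and a diagonal argument, a sequence of these polygons, with $\lambda\to0$ and $T\to\infty$, converges locally uniformly to a $b$-Lipschitz curve $p:[0,\infty)\to D$.

Let $p$ be differentiable at $t$, and let $\xi\in A(w)$ with $(p(t),w)\in\mathcal U$. For $j\lambda$ near $t$, Taylor's formula and (2) give
$$E(x_j,w)-E(x_{j-1},w)=\lambda\langle\xi_j,\exp_{x_j}^{-1}w\rangle+O(\lambda^2)\le-\lambda\langle\xi,\exp_w^{-1}x_j\rangle+O(\lambda^2).$$
Summing and passing to the limit, we obtain for small $s>0$
$$E(p(t+s),w)-E(p(t),w)\le-\int_t^{t+s}\langle\xi,\exp_w^{-1}p(\tau)\rangle\,d\tau .$$
Dividing by $s$ and letting $s\to0$ gives (2) for the vector $-\dot p(t)$ at $p(t)$. By maximality, $-\dot p(t)\in A(p(t))$. ∎

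We now prove the comparison inequality. The step $\gamma$ in it need not be short.

**Lemma 2.4.** *For each compact $\mathcal K\subseteq\mathcal U$ there are $L\ge1$ and $\delta_0>0$, with $L\delta_0^2<1$, for which the following holds. Let $\gamma:[0,\lambda]\to D$ be a minimal geodesic of speed $v$ with $(\gamma(0),\gamma(\lambda))\in\mathcal K$, and let $u\in A(\gamma(\lambda))$. Let $t\in[0,\lambda]$, $q\in D$ and $-\zeta\in A(q)$, and suppose that $\delta:=d(\gamma(t),q)\le\delta_0$. Then*

$$dE_{(\gamma(t),q)}(\dot\gamma(t),\zeta)\le(\lambda-t)\,v\big[(1+L\delta^2)\|\zeta\|-(1-L\delta^2)v\big]+\|u+\dot\gamma(\lambda)\|\,d(\gamma(\lambda),q). \tag{5}$$

*Proof.* The pairs $(x,x')$ of points lying on a common segment with endpoint pair in $\mathcal K$ form a compact subset of $\mathcal U$. For small $\delta_0$, the pairs $(x,q)$ with $d(x',q)\le\delta_0$ for some such $(x,x')$ therefore form a compact set $\mathcal K'\subseteq\mathcal U$. The constants $C$ below depend only on $\mathcal K'$.

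For $(x,q)\in\mathcal K'$ consider the symmetric bilinear forms on $T_xM$ given by
$$H(X,X)=\operatorname{Hess}_xE(\cdot,q)(X,X),\qquad G(X,X)=\|d(\exp_q^{-1})_xX\|^2 .$$
Let $S$ be either $H-\langle\cdot,\cdot\rangle$ or $G-\langle\cdot,\cdot\rangle$. The expansion of the metric in normal coordinates at $q$, together with compactness, gives $\|S\|\le Cd^2(x,q)$. Moreover, $\exp_x^{-1}q$ lies in the kernel of $S$. For $G$ this is the Gauss lemma, and for $H$ it is the identity $\nabla_{\nabla E}\nabla E=\nabla E$. Hence

$$|S(X,X)|\le C\,\|X\wedge\exp_x^{-1}q\|^2 . \tag{6}$$

Take $x=\gamma(s)$ and $X=\dot\gamma(s)$, where $t\le s\le\lambda$. The vector $\exp_x^{-1}\gamma(t)$ is a multiple of $X$, and $\|\exp_x^{-1}q-\exp_x^{-1}\gamma(t)\|\le C\delta$. So $\|X\wedge\exp_x^{-1}q\|\le Cv\delta$. By (6) there is $L\ge1$ such that, for all these $s$,

$$H(\dot\gamma,\dot\gamma)\ge(1-L\delta^2)v^2,\qquad \|d(\exp_q^{-1})\dot\gamma\|\le(1+L\delta^2)v. \tag{7}$$

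Decreasing $\delta_0$, we may assume $L\delta_0^2<1$. Now put
$$\Psi(s)=dE_{(\gamma(s),q)}(\dot\gamma(s),\zeta)=-\langle\dot\gamma(s),\exp_{\gamma(s)}^{-1}q\rangle-\langle\zeta,\exp_q^{-1}\gamma(s)\rangle .$$
By (7),
$$\Psi'(s)=H(\dot\gamma,\dot\gamma)-\langle\zeta,d(\exp_q^{-1})\dot\gamma\rangle\ge(1-L\delta^2)v^2-(1+L\delta^2)v\|\zeta\|.$$
Applying (2) to $u\in A(\gamma(\lambda))$ and $-\zeta\in A(q)$ gives $\Psi(\lambda)\le\|u+\dot\gamma(\lambda)\|\,d(\gamma(\lambda),q)$. Since $\Psi(t)=\Psi(\lambda)-\int_t^\lambda\Psi'$, (5) follows. ∎

Given a sequence satisfying (1) and (3), put $t_0=0$ and $t_n=\lambda_1+\dots+\lambda_n$. Then $t_n\to\infty$. Let $y:[0,\infty)\to D$ be the polygon which traverses $[y_{n-1},y_n]$ at constant speed during $[t_{n-1},t_n]$. We denote by $\Omega$ the set of cluster points of $y(t)$ as $t\to\infty$.

**Theorem 2.5.** *Let $M$ be a complete Riemannian manifold and let $A\in\mathcal X(M)$ be maximal monotone. Let $\{y_n\}$ be a confined sequence satisfying (1) and (3). Then exactly one of the following holds:*

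(a) *$\{y_n\}$ converges to a singularity of $A$;*

(b) *$\Omega$ contains a geodesic orbit of $A$.*

*Proof.* In case (a), $\Omega$ is a single point, so the two cases exclude each other.

The set $\Omega\subseteq D$ is nonempty and compact, and it contains every cluster point of $\{y_n\}$. By Lemma 2.1(i),

$$c:=\min_\Omega|A|\le\liminf_{n\to\infty}\|u_n\|. \tag{8}$$

Put $R=R(\Omega)$. Choose a compact $\mathcal K\subseteq\mathcal U$ which contains all pairs $(y_{n-1},y_n)$ and all pairs $(x,q)\in\Omega\times D$ with $d(x,q)\le R$. Let $L$ and $\delta_0$ be given by Lemma 2.4; note that $\delta_0<1$. Write $d_n=d(y_{n-1},y_n)$ and $\Delta=\sup_n d_n$. For $t_{n-1}<t<t_n$ put
$$\ell(t)=\frac{(t_n-t)d_n}{\lambda_n}\le\Delta,\qquad \varepsilon(t)=(2\Delta+1)\frac{\|e_n\|}{\lambda_n}.$$
By (1), $\int_0^\infty\varepsilon<\infty$.

Let $p$ be a $b$-Lipschitz orbit, shifted so that it starts at an arbitrary time, and let $\delta(t)=d(y(t),p(t))$. By (3), the $n$-th side of the polygon has final velocity $-u_n-e_n/\lambda_n$. In particular its speed is at least $\|u_n\|-\|e_n\|/\lambda_n$. Hence (5) gives

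$$\tfrac12(\delta^2)'(t)\le\ell(t)\big[(1+L\delta^2)b-(1-L\delta^2)\|u_n\|\big]+\varepsilon(t) \tag{9}$$

for almost every $t\in(t_{n-1},t_n)$ at which $\delta(t)\le\delta_0$.

*Step 1. If $c=0$, then* (a) *holds.* In this case $\Omega$ contains a singularity $z$. Apply (9) to the constant orbit $p\equiv z$, with $b=0$. Given $\alpha\in(0,\delta_0)$, there is $T$ with
$$d^2(y(T),z)+2\int_T^\infty\varepsilon<\alpha^2 .$$
By (9), $\delta$ cannot reach $\alpha$ after time $T$. Thus $y(t)\to z$.

From now on let $c>0$. Choose $x\in\Omega$ with $|A|(x)=c$, and let $p$ be a $c$-Lipschitz orbit with $p(0)=x$.

*Step 2. The orbit $p$ lies in $\Omega$.* Choose $s_k\to\infty$ with $y(s_k)\to x$, and put $\delta_k(t)=d(y(s_k+t),p(t))$. By (8) there are $\eta_k\ge0$ with $\eta_k\to0$ such that $\|u_n\|\ge c-\eta_k$ whenever $t_n\ge s_k$. The bracket in (9) is then at most $2Lc\delta_k^2+\eta_k$. As long as $\delta_k\le\delta_0$, Gronwall's inequality yields
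$$\delta_k^2(t)\le e^{4\Delta Lct}\Big(\delta_k^2(0)+2\Delta\eta_kt+2\int_{s_k}^\infty\varepsilon\Big).$$
The right side tends to $0$ uniformly on bounded intervals. So on each such interval the restriction $\delta_k\le\delta_0$ holds for large $k$, and $y(s_k+t)\to p(t)$. Therefore $p(t)\in\Omega$ for all $t\ge0$.

*Step 3. If $q\in D$ and $\operatorname{dist}(q,\Omega)<\delta_0$, then*

$$|A|(q)\ge c\big(1-2L\operatorname{dist}^2(q,\Omega)\big). \tag{10}$$

Put $b=|A|(q)$ and let $\operatorname{dist}(q,\Omega)<\alpha<\delta_0$. Suppose that
$$(1+L\alpha^2)b<(1-L\alpha^2)c .$$
By (8) there is $\kappa>0$ such that the bracket in (9) is at most $-\kappa$ whenever $\delta\le\alpha$ and $n$ is large. There are arbitrarily large $T$ with $d^2(y(T),q)+2\int_T^\infty\varepsilon<\alpha^2$. At such a time start a $b$-Lipschitz orbit from $q$. As long as its distance $\delta$ from $y(t)$ is at most $\alpha$, (9) gives
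$$\tfrac12(\delta^2)'\le-\kappa\ell+\varepsilon .$$
Hence $\delta$ never reaches $\alpha$, and integration shows that $\int_T^\infty\ell<\infty$. Since $\int_{t_{n-1}}^{t_n}\ell=\frac12\lambda_nd_n$, we obtain $\sum\lambda_nd_n<\infty$.

On the other hand, for large $n$,
$$\tfrac c2\lambda_n\le\lambda_n\|u_n\|\le d_n+\|e_n\| .$$
Thus $\{\lambda_n\}$ is bounded. Multiplying by $\lambda_n$ and summing gives $\sum\lambda_n^2<\infty$, contrary to (1). Consequently
$$b\ge c\,\frac{1-L\alpha^2}{1+L\alpha^2}\ge c(1-2L\alpha^2),$$
and (10) follows as $\alpha$ decreases to $\operatorname{dist}(q,\Omega)$.

*Step 4. The orbit $p$ is a geodesic of speed $c$.* Fix $\lambda>0$ with $2c\lambda<\min\{\delta_0,R\}$, and let $\tau\ge0$. We have $|A|\circ p\le c$ almost everywhere, hence everywhere by lower semicontinuity. Lemma 2.2, applied at $p(\tau)\in\Omega$, gives a minimal geodesic $\gamma:[0,\lambda]\to D$ of speed $v\le c$ with
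$$\gamma(0)=p(\tau),\qquad-\dot\gamma(\lambda)\in A(\gamma(\lambda)).$$
Put $\delta(t)=d(\gamma(t),p(\tau+t))$ and $m=\max_{[0,\lambda]}\delta$. Then $m\le2c\lambda<\delta_0$. Since $p(\tau+\lambda)\in\Omega$, (10) implies
$$v\ge|A|(\gamma(\lambda))\ge c(1-2Lm^2).$$
Now (5), with $u=-\dot\gamma(\lambda)$, shows that almost everywhere
$$\tfrac12(\delta^2)'(t)\le(\lambda-t)\,v\,c\big[(1+Lm^2)-(1-Lm^2)(1-2Lm^2)\big]\le4Lc^2m^2(\lambda-t).$$
As $\delta(0)=0$, integration gives $m^2\le4Lc^2\lambda^2m^2$. But $4Lc^2\lambda^2<L\delta_0^2<1$, so $m=0$, and then $v=c$.

Thus $p$ is a geodesic of speed $c$ on every interval $[\tau,\tau+\lambda]$, hence on $[0,\infty)$. Together with Step 2, this proves (b). ∎

**Corollary 2.6.** *For a maximal monotone $A\in\mathcal X(M)$ on a complete manifold, the following are equivalent:*

(i) *every confined sequence satisfying (1) and (3) converges to a singularity;*

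(ii) *$A$ has no bounded geodesic orbit.*

*Both hold for every such $A$ if $M$ is noncompact and has positive sectional curvature.*

*Proof.* Theorem 2.5 shows that (ii) implies (i). Conversely, let $p$ be a bounded geodesic orbit. Since the graph of $A$ is closed, $-\dot p(t)\in A(p(t))$ for all $t$. For small $\lambda>0$, the sequence $y_n=p(n\lambda)$ is confined and satisfies (3) with $\lambda_n=\lambda$ and $e_n=0$. Its steps have constant positive length, so it does not converge.

By a theorem of Greene and Wu [11], a complete noncompact manifold of positive curvature carries a smooth function with positive definite Hessian. Along a bounded nonconstant geodesic defined on $[0,\infty)$, this function would be bounded while its second derivative had a positive lower bound. That is impossible. ∎

**Theorem 2.7.** *Let $A\in\mathcal X(M)$ be maximal monotone with $D\times D\subseteq\mathcal U$. This inclusion holds, in particular, if $M$ is simply connected and has no conjugate points. Then a sequence satisfying (1) and (3) converges to a singularity of $A$ if and only if it is bounded.*

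*Proof.* A bounded sequence is confined. A nonconstant geodesic $p:[0,\infty)\to D$ never meets the cut locus of $p(0)$. It is therefore minimal on every interval, and so it is unbounded. Now apply Corollary 2.6. ∎

The existence of a singularity was not assumed in these results. When it is assumed, boundedness can often be proved.

**Theorem 2.8.** *Let $M$ be simply connected and without conjugate points. Suppose that either*

(i) *$M$ has no focal points, or*

(ii) *the sectional curvature of $M$ is nonpositive outside a compact set.*

*Let $A\in\mathcal X(M)$ be maximal monotone with $A^{-1}(0)\neq\varnothing$. Then every sequence satisfying (1) and (3) converges to a singularity of $A$.*

*Proof.* Fix $z\in A^{-1}(0)$ and put $r=d(z,\cdot)$. We first show that $\operatorname{Hess}r\ge0$ on $\{r>R\}$ for some $R>0$.

Let $\sigma$ be a unit speed geodesic with $\sigma(0)=z$, and let $Y$ be a normal Jacobi field along it with $Y(0)=0$ and $\|Y'(0)\|=1$. For $t>0$,
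$$\operatorname{Hess}r(Y(t),Y(t))=\langle Y,Y'\rangle(t).$$
Multiples of such vectors $Y(t)$ fill $\dot\sigma(t)^\perp$, and $\dot\sigma(t)$ lies in the kernel of $\operatorname{Hess}r$. This settles case (i).

In case (ii), let the curvature be nonpositive outside $B(z,R_0)$. Then $\langle Y,Y'\rangle$ is nondecreasing on $[R_0,\infty)$. Suppose that it is never positive there, so that $Y$ is bounded on $[0,\infty)$. We exclude this by a classical argument with the index form $I$ of $\sigma|_{[-1,T]}$, which is nonnegative on fields vanishing at the endpoints.

Let $\chi$ equal $1$ on $[0,1]$ and decrease linearly to $0$ on $[1,T]$. Put $W=0$ on $[-1,0]$ and $W=\chi Y$ on $[0,T]$. Fix a smooth field $Z$ supported in $(-1,1)$ with $Z(0)=Y'(0)$. The Jacobi equation gives
$$I(W,Z)=-1,\qquad I(W,W)=\int_1^T\chi'^2\|Y\|^2=O(1/T).$$
For large $T$ this contradicts $I(W,Z)^2\le I(W,W)I(Z,Z)$. Thus $\langle Y,Y'\rangle$ becomes positive at some time after $R_0$, and it then stays positive. The initial data $(\dot\sigma(0),Y'(0))$ range over a compact set, so one $R$ serves for all of them.

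The function $V=\max\{r,R+1\}$ is therefore convex along all geodesics. By (2), $\langle\nabla r(y_n),u_n\rangle\ge0$ when $y_n\ne z$. If $r(y_n)>R+1$, it follows that
$$V(y_{n-1})\ge V(y_n)+\langle\nabla r(y_n),\lambda_nu_n+e_n\rangle\ge V(y_n)-\|e_n\|.$$
If $r(y_n)\le R+1$, then $V(y_n)\le V(y_{n-1})$ trivially. By (1), $\{y_n\}$ is bounded, and Theorem 2.7 applies. ∎

A Hadamard manifold satisfies both (i) and (ii). Hence each case of Theorem 2.8 contains [1, Theorem 2.4].

## 3. Application to Optimization

For a nonempty closed convex set $D$ and $x\in D$, put
$$N_D(x)=\{u\in T_xM:\langle u,\exp_x^{-1}w\rangle\le0\ \text{ for all }w\in D\text{ with }(x,w)\in\mathcal U\}.$$

**Lemma 3.1.** *If $V$ is a continuous single-valued monotone field on $D$, then $V+N_D$, with domain $D$, is maximal monotone.*

*Proof.* Monotonicity is immediate. For maximality we use Minty's argument. Let $(x,u)$, with $x\in D$, satisfy (2) against the graph of $V+N_D$. Let $w\in D$ with $(x,w)\in\mathcal U$. Apply (2) at $w_s=\exp_x(s\exp_x^{-1}w)$ with $\xi=V(w_s)$, divide by $s$, and let $s\to0$. This gives $\langle u-V(x),\exp_x^{-1}w\rangle\le0$. ∎

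**Theorem 3.2.** *Let $D\subseteq M$ be nonempty, compact and convex, with $D\times D\subseteq\mathcal U$. Let $V$ be a continuous monotone field on $D$, and put $A=V+N_D$. Then every sequence satisfying (1) and (3), from any starting point in $D$, converges to a point $x\in D$ such that*
$$\langle V(x),\exp_x^{-1}w\rangle\ge0\qquad\text{for all }w\in D .$$

*Proof.* The sequence is bounded, so Lemma 3.1 and Theorem 2.7 apply. The displayed inequality says that $0\in A(x)$. ∎

**Corollary 3.3.** *Let $D_1\subseteq M_1$ and $D_2\subseteq M_2$ be sets as in Theorem 3.2. Let $\mathcal L$ be a $C^1$ function near $D=D_1\times D_2$ which, on $D$, is geodesically convex in the first variable and concave in the second. Put $V=(\nabla_1\mathcal L,-\nabla_2\mathcal L)$ and $A=V+N_D$. Then every sequence satisfying (1) and (3) converges to a saddle point of $\mathcal L$ on $D$.*

*Proof.* The set $D$ satisfies the hypotheses of Theorem 3.2 in $M_1\times M_2$. For $x,w\in D$, convexity and concavity give
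$$\langle V(x),\exp_x^{-1}w\rangle\le\mathcal L(w_1,x_2)-\mathcal L(x_1,w_2).$$
Adding the same inequality with $x$ and $w$ exchanged shows that $V$ is monotone. At the limit $x$ provided by Theorem 3.2, the left side is nonnegative for every $w\in D$, so $x$ is a saddle point. ∎

**Remark 3.4.** Theorem 3.2 applies to every compact convex subset $D$ of an open hemisphere of the unit sphere, so the diameter may be arbitrarily close to $\pi$. Fejér monotonicity can fail there. On $S^2$, take $z\in D$ and the rotation field $V(x)=z\times x$. It is monotone because it is a Killing field, and $z$ is a singularity. An exact step ending in the interior of $D$ satisfies
$$\cos d(y_{n-1},z)=\cos d(y_n,z)\,\cos d(y_{n-1},y_n).$$
Such a step moves away from $z$ when $d(y_n,z)>\pi/2$.

The open hemisphere cannot be replaced by the closed one. If $D$ is the closed hemisphere centred at $z$, its boundary circle is a geodesic orbit of $V+N_D$, and convergence fails by Corollary 2.6.

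## 4. An Unbounded Proximal Sequence

We finally show that Theorem 2.8 becomes false if both (i) and (ii) are omitted, even for exact convex minimization. The use of the Riccati equation to pass through isolated regions of positive curvature follows Gulliver [12].

**Theorem 4.1.** *There are a complete simply connected surface $M$ with bounded curvature and no conjugate points, a closed convex set $D\subseteq M$, and a $C^2$ function $f$ which is convex on $D$, with the following property. The maximal monotone field $A=\nabla f+N_D$ has singularities, but some sequence satisfying (3), with $e_n=0$ and $\inf\lambda_n>0$, leaves every compact set.*

*Proof.* We work on $\mathbb R^2$ with coordinates $P=(r,x)$, starting from the hyperbolic metric $g_0=dr^2+e^{2r}dx^2$.

*Step 1. A profile with small line integrals.* Let $\chi$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For $0<\mu\le1$ put
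$$\varphi(P)=-2r\,\chi(\mu\log|P|),\qquad\varphi(0)=0.$$
This function is smooth, is supported in the unit disc, and equals $-2r$ near the origin. The function $F=\varphi_{rr}$ satisfies
$$F(-P)=-F(P),\qquad|F|\le C\mu|P|^{-1},\qquad|\nabla F|\le C\mu|P|^{-2},$$
with $C$ independent of $\mu$. Consider a line $P_0+t\omega$, where $|\omega|=1$, $P_0\perp\omega$ and $|P_0|=s$. By oddness,
$$2\int_{\mathbb R}F(P_0+t\omega)\,dt=\int_{\mathbb R}\big[F(P_0+t\omega)-F(-P_0+t\omega)\big]\,dt .$$
The last integrand vanishes if $s=0$, and otherwise its modulus is at most $2C\mu\min\{1/s,\,s/t^2\}$. So every line integral of $F$ has modulus at most $4C\mu$. Fix $\mu$ with $4C\mu\le1/10$.

*Step 2. One perturbation.* Put
$$g_\epsilon=dr^2+J^2dx^2,\qquad J=\exp\big(r+\epsilon\varphi(P/\epsilon)\big).$$
Its curvature is
$$K=-J_{rr}/J=-\epsilon^{-1}F(P/\epsilon)-\big(1+\varphi_r(P/\epsilon)\big)^2 .$$
Let $B$ be the closed $g_0$-ball of radius $2\epsilon$ about the origin. In the coordinates $P/\epsilon$, both $\epsilon^{-2}g_\epsilon$ and $\epsilon^{-2}g_0$ converge smoothly on compact sets to the Euclidean metric as $\epsilon\to0$. Thus $B$ tends to the disc of radius $2$, and geodesics tend to straight lines, uniformly in their initial data.

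Consequently, for small $\epsilon$, the perturbation is supported inside $B$, and each unit speed $g_\epsilon$-geodesic starting in $B$ has the following properties.

(P1) During $[0,5\epsilon]$ it stays within $g_0$-distance $1$ of $B$. At time $5\epsilon$ it is outside $B$, and its $g_0$-distance from the centre of $B$ is increasing.

(P2) If it starts on $\partial B$, then along it
$$\int_0^{5\epsilon}|K|\le C_1,\qquad\Big|\int_0^{5\epsilon}K\Big|\le\frac15,$$
with $C_1$ independent of $\epsilon$.

For (P2), note that a segment of length $5$ starting on the circle of radius $2$ contains either all or none of the intersection of its line with the unit disc. So Step 1 applies.

Fix such an $\epsilon$ with $5\epsilon(C_1+3)^2<1/5$. Along a geodesic as in (P2), consider the Riccati equation

$$U'=-U^2-K. \tag{11}$$

If $U(0)\in[\frac12,2]$, integration of (11) shows that $|U|$ cannot reach $C_1+3$ on $[0,5\epsilon]$. Hence the solution exists on that interval, and

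$$U(5\epsilon)\ge\tfrac12-\tfrac15-\tfrac15>0. \tag{12}$$

Let $\sigma$ be the $g_\epsilon$-geodesic from the origin with initial velocity $\partial_x$. At the origin $J=1$ and $J_r=-1$. The geodesic equation $\ddot r=JJ_r\dot x^2$ therefore gives $\ddot r(0)=-1$, while $\dot r(0)=0$. Fix a small $s_0>0$ such that
$$\sigma([0,s_0])\subseteq B,\qquad\dot r(s_0)<0,\qquad a:=-r(\sigma(s_0))>0.$$

*Step 3. The surface.* Translations in $x$ and the map $T(r,x)=(r+a,e^{-a}x)$ are isometries of $g_0$. Translate the perturbation, together with $B$ and $\sigma$, so that its centre is $Q=(0,X)$. One has
$$\cosh d_{g_0}(Q,T^jQ)=1+(1+X^2)(\cosh ja-1).$$
Choose $X$ so large that the balls $T^jB$, $j\in\mathbb Z$, are at mutual $g_0$-distance greater than $2$, and that $0<x<e^aX$ on $B$.

Let $g$ be the $T$-invariant metric which equals the perturbed metric on $B$ and equals $g_0$ outside $\bigcup_jT^jB$. It has the form
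$$g=dr^2+J^2dx^2,\qquad J\circ T=e^aJ.$$
It has bounded curvature, and it is complete because it is bi-Lipschitz to $g_0$. Let $M=(\mathbb R^2,g)$.

To see that $M$ has no conjugate points, take a unit speed geodesic and start (11) with $U=1$ at a point outside the balls. Outside the balls the equation is $U'=1-U^2$. It preserves $[\frac12,2]$, and it carries any positive initial value into $[\tanh1,\coth1]\subseteq[\frac12,2]$ in time $1$.

Suppose that the geodesic reaches a ball with $U\in[\frac12,2]$. After a further time $5\epsilon$, $U$ is positive by (12). By (P1) and the convexity of hyperbolic distance, the geodesic cannot return to that ball before it reaches another one, which takes time at least $1$. It therefore reaches the next ball, if any, with $U\in[\frac12,2]$. So $U$ exists for all later times.

By (P1), applied in the reverse direction, every geodesic segment can be extended backwards to a point outside the balls. Hence every segment carries a positive solution $\exp\int U$ of the scalar Jacobi equation. By Sturm's separation theorem, there are no conjugate points.

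*Step 4. The domain and the function.* Let $\phi_\tau$ be the flow of the unit field $Z_0=J^{-1}\partial_x$. The points $\sigma(s_0)$ and $T^{-1}Q=(-a,e^aX)$ have the same coordinate $r$, and the second has the larger coordinate $x$. So there is $\tau_0>0$ with

$$\phi_{\tau_0}(\sigma(s_0))=T^{-1}Q. \tag{13}$$

Let $\Gamma$ be this arc of the flow. Choose $\rho$ so large that the interior of
$$D=\{|x|\le\rho e^{-r}\}$$
contains $B\cup\Gamma$. The set $D$ is $T$-invariant and is covered by the translates of the compact set $D_0=D\cap\{0\le r\le a\}$. It is a closed $g_0$-tube about the geodesic $\{x=0\}$, so it is $g_0$-convex. Since $g=g_0$ near the closure of its complement, no $g$-geodesic can leave $D$ and return. Thus $D$ is convex in $M$.

Define
$$h(r,x)=e^{-r}+\int_{-\infty}^r\big(e^{-s}-e^sJ(s,x)^{-2}\big)\,ds .$$
The integrand is supported in the balls $T^jB$, and only finitely many of them contribute when $(r,x)$ stays in a bounded set. So $h$ is smooth, and
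$$J^2h_r=-e^r,\qquad h\circ T=e^{-a}h,\qquad h(r,0)=e^{-r}.$$

For small $\eta>0$ put $\psi=x-\eta h$. On $D_0$, the kernel of $d\psi$ is spanned by $W=\partial_r+(\eta h_r+O(\eta^2))\partial_x$. We have
$$\operatorname{Hess}x(\partial_r,\partial_r)=0,\qquad\operatorname{Hess}x(\partial_r,\partial_x)=-J_r/J,\qquad\operatorname{Hess}h(\partial_r,\partial_r)=h_{rr}.$$
Therefore, uniformly on $D_0$,
$$\operatorname{Hess}\psi(W,W)=-\eta J^{-2}(J^2h_r)_r+O(\eta^2)=\eta e^rJ^{-2}+O(\eta^2)>0.$$
By compactness, for each small $\eta$ there is $\Lambda>0$ such that $\operatorname{Hess}\psi+\Lambda\,d\psi\otimes d\psi\ge0$ on $D_0$. Choose an integer $k\ge3$ with $k-1\ge\Lambda\max_{D_0}\psi$, and put
$$f=(\max\{\psi,0\})^k.$$
Then $f$ is $C^2$. Its Hessian vanishes where $\psi\le0$, and on $D_0\cap\{\psi>0\}$,
$$\operatorname{Hess}f=k\psi^{k-2}\big[(k-1)\,d\psi\otimes d\psi+\psi\operatorname{Hess}\psi\big]\ge0 .$$
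Since $f\circ T=e^{-ka}f$, the function $f$ is convex on all of $D$. By Lemma 3.1, $A=\nabla f+N_D$ is maximal monotone. Every point of $\{x=0\}$ is a singularity, because $\psi<0$ there.

*Step 5. The sequence.* Put $\Phi(s,\tau)=\phi_\tau(\sigma(s))$. At $(s_0,\tau_0)$ we have
$$\partial_s(r\circ\Phi)\ne0,\qquad\partial_\tau(r\circ\Phi)=0,\qquad\partial_\tau\Phi\ne0 .$$
So $\Phi$ is a local diffeomorphism there, and $\Phi(s_0,\tau_0)=T^{-1}Q$ by (13).

The fields $Z_\eta=\nabla\psi/\|\nabla\psi\|$ converge to $Z_0$ in $C^1$ on compact sets as $\eta\to0$. Put $\mathcal E_s(P)=\exp_P(sZ_\eta(P))$. By the convergence of Euler's method, the continuous maps
$$\Phi_{\eta,N}(s,\tau)=(\mathcal E_{\tau/N})^N\big(\mathcal E_s(Q)\big)$$
converge to $\Phi$, uniformly near $(s_0,\tau_0)$, as $\eta\to0$ and $N\to\infty$. The intermediate Euler points approach the corresponding arcs of the flow uniformly as well.

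Note that $B\cup\Gamma$ lies in the interior of $D\cap\{x>0\}$. By the stability of the Brouwer degree, we can therefore fix a small $\eta$, a large $N$ and positive $s,\tau$ near $s_0,\tau_0$ such that $\Phi_{\eta,N}(s,\tau)=T^{-1}Q$, and such that all the points
$$P_0=Q,\qquad P_1=\mathcal E_s(Q),\qquad P_{i+1}=\mathcal E_{\tau/N}(P_i)\quad(1\le i\le N)$$
lie in $D\cap\{\psi>0\}$. Take the function $f$ of Step 4 for this $\eta$. At each $P_i$, the gradient $\nabla f$ is a positive multiple of $Z_\eta$. Hence the points $y_n=P_{N+1-n}$ satisfy

$$\exp_{y_n}^{-1}y_{n-1}=\lambda_n\nabla f(y_n),\qquad\lambda_n>0, \tag{14}$$

for $1\le n\le N+1$. Moreover $y_{N+1}=Ty_0$.

Extend the two sequences by $y_{n+N+1}=Ty_n$ and $\lambda_{n+N+1}=e^{ka}\lambda_n$. Since $T$ is an isometry and $f\circ T=e^{-ka}f$, (14) holds for every $n\ge1$. Finally $\inf\lambda_n>0$ and $r(y_n)\to+\infty$. ∎

**Remark 4.2.** The argument of Step 3 shows that the single perturbation $g_\epsilon$ has no conjugate points either, so it satisfies Theorem 2.8(ii). It does have focal points. Indeed, along $\{x=0\}$ the scalar Jacobi field $J(r,0)\int_{-\tau}^rJ(s,0)^{-2}ds$ vanishes at $r=-\tau$ and has negative derivative at $r=0$ when $\tau$ is large. Thus case (ii) of Theorem 2.8 is not contained in case (i).

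In the example of Theorem 4.1, the parameters $\lambda_n$ tend to infinity. We do not know whether such an example exists with bounded parameters.
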